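# Exponential Complexity of Abduction in the Number of Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abduction asks for a set of hypotheses that is consistent with a knowledge base and entails given manifestations. For Schaefer's tractable languages it is fixed-parameter tractable in the number $n$ of hypotheses, because all $2^n$ subsets can be tried. We ask when this search is necessary, and what the best base of the exponential is. Our lower bounds assume the Strong Exponential Time Hypothesis (SETH).

First, we consider finite constraint languages over arbitrary finite domains, with hypotheses $x=a$ and unary manifestations. We prove that a base below $2$ is achievable exactly if the language has few subpowers. The algorithm rests on an unconditional theorem of Moon–Moser type: few subpowers is equivalent to having at most $(2-\varepsilon)^n$ maximal consistent sets of hypotheses, for some fixed $\varepsilon>0$.

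Second, we determine the optimal base of positive Boolean abduction for every finite non-affine language. It is $3^{1/3}$ for Krom formulas and $2$ for Horn formulas. Infinitely many values lie in between, namely the growth rates of the number of maximal independent sets in hypergraphs of bounded rank. For affine languages we achieve base $3/2$. If manifestations may be positive clauses, this is optimal for general affine formulas, and the Boolean classification has no gaps.

## 1 Introduction

A fixed-parameter algorithm runs in time $f(k)\cdot|I|^{O(1)}$ on an instance $I$ with parameter $k$. Membership in FPT says nothing about $f$, so a classification may give the same label to problems of quite different difficulty. The Strong Exponential Time Hypothesis [12] can tell such problems apart, and sometimes it determines the least constant $c$ for which $f(k)=c^k$ is possible [6, 15].

In abductive reasoning one is given a knowledge base $KB$, hypotheses $H$ and manifestations $M$. An explanation is a set $E\subseteq H$ such that $KB\wedge E$ is satisfiable and entails $M$. Deciding whether one exists is $\Sigma_2^P$-complete [7], and Nordh and Zanuttini [20] classified the problem in Schaefer's framework [22]. Its parameterised study began with Fellows et al. [8]. Mahmood, Meier and Schmidt [17] extended that study to the lattice of Boolean co-clones, for the existence problem ABD and its size-limited variants $\mathrm{ABD}_\le$ and $\mathrm{ABD}_=$.

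For the parameter $|H|$, the tractable part of their classification is flat. All three problems are FPT for all Horn, dual Horn, Krom and affine languages, and the algorithm is exhaustive search [17, Thm. 22]. This leads to our question: *for which languages must one really try all sets of hypotheses, and what does each hypothesis cost otherwise?*

The closest work is by Lagerkvist, Maizia and Schmidt [14], who give faster algorithms and conditional lower bounds for abduction, mainly in terms of the number of variables. See also [23] for instances of bounded degree. In our setting the knowledge base may have any number of additional variables, so enumerating its models does not help. On the lower-bound side, the usual encoding of satisfiability spends two hypotheses per variable and yields only the base $\sqrt2$.

We give two answers. Over arbitrary finite domains, and assuming SETH, the base $2$ can be improved exactly for the languages with *few subpowers* (Theorem 11). This class is known from algorithms for constraint satisfaction and from learning theory [4, 5, 11]. It includes both Krom formulas and linear equations, which have few maximal consistent sets for different reasons. In the first case a rejected hypothesis takes part in a small conflict. In the second, a short list of accepted hypotheses can determine only a space of small dimension. We show that suitable forms of these two reasons cover every language with few subpowers.

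For the positive Boolean problems of [17] we obtain exact bases (Theorems 15 and 16). Table 1 shows them, together with the variant $\mathrm{ABD}^\vee$ in which manifestations are positive clauses. Here $\mu_k$ is the growth rate of the number of maximal independent sets in hypergraphs of rank $k$. To our knowledge its value is unknown for $k\ge3$, but our upper and lower bounds meet regardless. Statements marked $\star$ are proved in the appendix.

| co-clone $\langle S\rangle$ | $\mathrm{ABD}^\vee$ | ABD | $\mathrm{ABD}_\le$ | $\mathrm{ABD}_=$ |
|---|---|---|---|---|
| contained in $\mathsf{IS}_{02}$ | $1$ | $1$ | $1$ | $1$ |
| $\mathsf{ID},\mathsf{ID}_1$ | $\sqrt2$ | $1$ | $1$ | $1$ |
| $\mathsf{IS}_1^k,\mathsf{IS}_{12}^k$ | $\mu_k$ | $1$ | $1$ | $\le\mu_k$ |
| between $\mathsf{IM}$ and $\mathsf{IV}_2$; $\mathsf{IE},\mathsf{IE}_1$ | $1$ | $1$ | $2$ | $2$ |
| $\mathsf{ID}_2$ | $3^{1/3}$ | $3^{1/3}$ | $2$ | $2$ |
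| $\mathsf{IS}_{11}^k,\mathsf{IS}_{10}^k$ | $\mu_k$ | $\mu_k$ | $2$ | $2$ |
| $\mathsf{IE}_0,\mathsf{IE}_2$ | $2$ | $2$ | $2$ | $2$ |
| $\mathsf{IL},\mathsf{IL}_1$ | $1$ | $1$ | $\le2$ | $\le2$ |
| $\mathsf{IL}_0,\mathsf{IL}_2,\mathsf{IL}_3$ | $3/2$ | $\le3/2$ | $\le2$ | $\le2$ |
| containing $\mathsf{IN}$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

**Table 1.** Optimal exponential bases for the parameter $|H|$ under SETH, where $k\ge2$. Entries with "$\le$" are upper bounds only. The entries $1$ and $\infty$ and the upper bound $2$ were known [17, 20].

## 2 Preliminaries

**Exponential-time complexity.** All algorithms are deterministic, and $O^*$ hides factors polynomial in the input length. We write $n=|H|$. For an abduction problem $\Pi$, let $\beta(\Pi)$ be the infimum of all $c\ge1$ such that $\Pi$ is solvable in time $O^*(c^n)$, and $\infty$ if there is no such $c$. SETH states that for every $\delta<2$ there is a $q$ such that $q$-SAT on $N$ variables cannot be solved in time $O^*(\delta^N)$.

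We use the listing version of monotone local search, due to Fomin, Gaspers, Lokshtanov and Saurabh.

**Proposition 1 ([9]).** *Let $c>1$. Suppose that each instance specifies an $n$-element set and a family $\mathcal F$ of its subsets, with membership in $\mathcal F$ decidable in polynomial time. Suppose also that, given $F$ and $j$, all $E\in\mathcal F$ with $E\supseteq F$ and $|E\setminus F|=j$ can be listed in time $O^*(c^j)$. Then $\mathcal F$ can be listed in time $O^*((2-1/c)^{n+o(n)})$.*

**Constraints and $S$-formulas.** A *constraint language* $S$ is a finite set of relations over a finite domain $D$ with $|D|\ge2$. An *$S$-formula* is a conjunction of constraints over $S$. The co-clone $\langle S\rangle$ consists of the relations definable from $S$ and equality by conjunction and existential quantification. Let $S^c$ be $S$ together with all singleton unary relations.

We name Boolean co-clones as in [17, Table 1]. A Boolean language is *Schaefer* if it is Horn ($\mathsf{IE}_2$), dual Horn ($\mathsf{IV}_2$), Krom ($\mathsf{ID}_2$) or affine ($\mathsf{IL}_2$). In these cases satisfiability of $S^c$-formulas is in P [22]. We also need the following descriptions.

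- $\mathsf{IM}$ is generated by $x\to y$, and $\mathsf{IS}_1^k$ by the negative clause of width $k$. Together they generate $\mathsf{IS}_{11}^k$.
- Adding positive unit clauses to $\mathsf{IS}_1^k$ and $\mathsf{IS}_{11}^k$ gives $\mathsf{IS}_{12}^k$ and $\mathsf{IS}_{10}^k$, respectively.
- $\mathsf{IE}_0$ contains $x\to y$ and all negative clauses.
- $\mathsf{ID}$ is generated by $x\ne y$, and adding unit clauses gives $\mathsf{ID}_1$.
- $\mathsf{IL}_0$ is given by homogeneous linear equations over $\mathbb F_2$, and $\mathsf{IL}_3$ by linear equations with an even number of variables.

**Few subpowers.** A language $S$ has *few subpowers* if $\langle S\rangle$ contains only $2^{r^{O(1)}}$ relations of arity $r$. A *polymorphism* of $S$ is an operation on $D$ that, applied coordinatewise, preserves every relation of $S$.

**Definition 2 ([13]).** Let $k\ge2$. An operation $p$ of arity $k+3$ is a *$k$-parallelogram operation* if, for all $x,y,z\in D$,
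$$p(x,x,y;\ z,y,\dots,y)=y,\tag{P1}$$
$$p(y,x,x;\ y,\dots,y,z,y,\dots,y)=y.\tag{P2}$$
Identity (P2) is required with $z$ in each of the positions $2,\dots,k$ after the semicolon.

**Proposition 3.** *Let $S$ be a constraint language.*

1. *$S$ has few subpowers if and only if it has a $k$-parallelogram polymorphism $p$ for some $k$* [4, 13].
2. *In that case satisfiability of $S^c$-formulas is in* P [11], *and every subalgebra of a finite power of $(D,p)$ has a modular congruence lattice* [4, 13].
3. *Otherwise there are sets $\emptyset\ne C\subsetneq B\subseteq D$ such that $N_\ell=B^\ell\setminus(B\setminus C)^\ell$ belongs to $\langle S^c\rangle$ for every $\ell\ge1$* [18, 10].

In a finite modular lattice, the intervals $[\alpha\wedge\gamma,\alpha]$ and $[\gamma,\alpha\vee\gamma]$ are isomorphic. Moreover, all maximal chains of an interval have the same number of steps, called the *length* of the interval.

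**Hypergraphs.** A hypergraph has *rank at most $k$* if its edges are nonempty and have at most $k$ vertices. A vertex set is *independent* if it contains no edge. Let $\mu_k$ be the supremum of $L^{1/b}$ over all such hypergraphs, where $b\ge1$ is the number of vertices and $L$ the number of maximal independent sets. Then $\mu_2=3^{1/3}$ by the theorem of Moon and Moser [19], and
$$\binom{2k-1}{k-1}^{1/(2k-1)}\le\mu_k\le2-\frac1k .$$
The lower bound comes from the complete $k$-uniform hypergraph on $2k-1$ vertices, and the upper bound from [9]; see also [16]. Thus $\mu_k$ tends to $2$ and takes infinitely many values.

**Abduction.** Hypotheses are atoms $x=a$ with $a\in D$. A set $E\subseteq H$ is *consistent* if $KB\wedge E$ is satisfiable. It is *maximal* if it is consistent and no larger subset of $H$ is. A *conflict* is an inclusion-minimal inconsistent subset of $H$. An *explanation* is a consistent set $E$ with $KB\wedge E\models M$.

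> **Problem:** $\text{MV-ABD}(S)$, many-valued abduction.
>
> **Input:** An $S$-formula $KB$, a set $H$ of atoms $x=a$, and a set $M$ of conditions $x\in A$ with $A\subseteq D$.
>
> **Question:** Is there an explanation?

For Boolean $S$, the problem $\mathrm{ABD}(S)$ of [17] is the special case in which all hypotheses and manifestations have the form $x=1$. We then identify them with variables. In $\mathrm{ABD}^\vee(S)$, hypotheses are variables and $M$ is a set of positive clauses. The problems $\mathrm{ABD}_\le(S)$ and $\mathrm{ABD}_=(S)$ extend $\mathrm{ABD}(S)$ by an input $s$ and require $|E|\le s$ and $|E|=s$, respectively.

**Example 4.** Suppose that each of $m$ independent components has three mutually exclusive fault modes, and that every mode is a hypothesis. The knowledge base consists of negative clauses of width two. There are $n=3m$ hypotheses and $3^{n/3}$ maximal sets. Theorem 15 shows that this situation dictates the cost of Krom abduction.

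### 2.1 Independence of the Chosen Relations

Auxiliary variables do not count towards $n$, so definitions within a co-clone can be used freely.

**Lemma 5 ($\star$).** *Let $S$ and $S'$ be constraint languages over $D$.*

1. *If $S'\subseteq\langle S\rangle$, an instance over $S'$ can be translated in polynomial time into an instance over $S$ with at most as many hypotheses. The translation preserves the existence of an explanation and the number of maximal sets. If $KB$ forces no two distinct variables to be equal, it preserves the explanations themselves.*
2. *If $S'\subseteq\langle S^c\rangle$, there is a polynomial-time reduction from $\text{MV-ABD}(S')$ to $\text{MV-ABD}(S)$ that adds at most $|D|$ hypotheses and does not decrease the number of maximal sets.*

## 3 Running times for abductive reasoning

We begin with the standard observation that only maximal sets matter when there is no size bound. We then show how their number governs both lower and upper bounds.

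**Lemma 6.** *Consider an abduction problem without a size bound.*

1. *An explanation exists if and only if some maximal set is an explanation.*
2. *If $E$ is maximal, every model of $KB\wedge E$ satisfies exactly the hypotheses in $E$.*
3. *If satisfiability of $S^c$-formulas is in* P *and the maximal sets can be listed in time $O^*(c^n)$, the problem is solvable in time $O^*(c^n)$.*

*Proof.* Every consistent superset of an explanation is an explanation, which gives (1). The hypotheses true in a model form a consistent set, which gives (2). For (3), test each maximal set. Entailment of $x\in A$ takes one satisfiability test for each value outside $A$. Entailment of a positive clause takes one test with all its variables set to $0$. ∎

### Lower bounds

Let $\mathcal A$ be an antichain of $L\ge2$ subsets of a $b$-element set. An instance of $\mathrm{SEL}(\mathcal A)$ consists of $m$ disjoint copies of that set and a family $\mathcal K$ of subsets of their union. The question is whether one can choose a member of $\mathcal A$ in each copy so that the union of the choices meets every $K\in\mathcal K$. The next proof uses the familiar technique of grouping variables [6, 15].

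**Lemma 7.** *Under SETH, $\mathrm{SEL}(\mathcal A)$ is not solvable in time $O^*(c^{bm})$ for any $1\le c<L^{1/b}$.*

*Proof.* Since $c^b<L$, we can fix $u$ such that $g=\lfloor u\log_2L\rfloor$ satisfies $c^{ub}<2^g$. Let $\varphi$ be a $q$-CNF formula on $N$ variables. Divide its variables into $\lceil N/g\rceil$ groups of size at most $g$. Give the $i$-th group $u$ copies of the ground set, and call their union $W_i$.

A *state* of the group is a subset of $W_i$ obtained by choosing a member of $\mathcal A$ in each copy. The states form an antichain of size $L^u\ge2^g$. Fix a surjection from the states onto the assignments to the group.

Consider a clause of $\varphi$ that touches the groups $i_1,\dots,i_r$, where $r\le q$. For every tuple $(X_1,\dots,X_r)$ of their states that falsifies the clause, put
$$(W_{i_1}\setminus X_1)\cup\dots\cup(W_{i_r}\setminus X_r)$$
into $\mathcal K$. This gives at most $L^{uq}$ sets per clause. A choice of states misses the displayed set exactly if its states in these groups are contained in $X_1,\dots,X_r$. By the antichain property, this means that they equal $X_1,\dots,X_r$. Hence the instance is positive if and only if $\varphi$ is satisfiable.

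An algorithm as in the statement would decide $\varphi$ in time $O^*(\delta^N)$ with $\delta=c^{ub/g}<2$. As $\delta$ does not depend on $q$, this contradicts SETH. ∎

**Lemma 8.** *Assume SETH and let $S$ be Boolean. If some $S$-formula with $b$ positive hypotheses has $L\ge2$ maximal sets, then $\beta(\mathrm{ABD}^\vee(S))\ge L^{1/b}$. If moreover $\mathsf{IM}\subseteq\langle S\rangle$, then $\beta(\mathrm{ABD}(S))\ge L^{1/b}$.*

*Proof.* Let $\mathcal A$ be the antichain of maximal sets. Given an instance of $\mathrm{SEL}(\mathcal A)$, take $m$ disjoint copies of the formula and its hypotheses. The maximal sets of their conjunction are exactly the unions of one choice per copy. Use the clauses $\bigvee K$, for $K\in\mathcal K$, as manifestations. By Lemma 6(2), a maximal set entails $\bigvee K$ if and only if it meets $K$. Lemmas 6(1) and 7 give the first claim.

For the second, replace each clause $\bigvee K$ by a fresh manifestation $m_K$, and add the constraints $h\to m_K$ for $h\in K$. The consistent sets are unchanged, since all $m_K$ may be set to $1$. Again a maximal set entails $m_K$ exactly if it meets $K$. Lemma 5(1) removes the implications. ∎

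### Listing maximal sets

All listing algorithms first test whether $KB$ is satisfiable, and we assume from now on that it is. In the next two lemmas, $S$ is Boolean and hypotheses are positive. The first applies Berge's method of adding one edge at a time [3].

**Lemma 9.** *Let $k\ge2$. If $\langle S\rangle\subseteq\mathsf{IS}_{10}^k$, or if $k=2$ and $\langle S\rangle\subseteq\mathsf{ID}_2$, the maximal sets can be listed in time $O^*(\mu_k^n)$.*

*Proof.* These languages have a near-unanimity polymorphism of arity $k+1$, namely the function that is true if at least $k$ arguments are true. By the Baker–Pixley theorem [2], every relation in $\langle S\rangle$ is therefore determined by its projections onto at most $k$ coordinates. So every conflict has size at most $k$, and we can compute all conflicts $J_1,\dots,J_m$ in polynomial time.

Let $\mathcal M_i$ be the family of maximal independent sets of the hypergraph on $H$ with edges $J_1,\dots,J_i$. Then $\mathcal M_0=\{H\}$, the family $\mathcal M_m$ is the one we want, and $|\mathcal M_i|\le\mu_k^n$ for every $i$.

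Each $Y\in\mathcal M_i$ is contained in some $X\in\mathcal M_{i-1}$. If $J_i\not\subseteq X$, then $Y=X$. Otherwise $Y=X\setminus\{h\}$ for any $h\in J_i\setminus Y$. Thus $\mathcal M_i$ is found among at most $k|\mathcal M_{i-1}|$ candidates. We test each candidate for maximality and remove duplicates by sorting. ∎

**Lemma 10.** *If $S$ is affine, the maximal sets can be listed in time $O^*((3/2)^{n+o(n)})$. If $\langle S\rangle\subseteq\mathsf{ID}_1$, they can be listed in time $O^*(2^{n/2})$.*

*Proof.* We apply Proposition 1 with $c=2$. Given a consistent $F$ and a number $j$, compute the projection $A\subseteq\mathbb F_2^H$ of the solution space of $KB\wedge F$. Suppose $E\supseteq F$ is maximal and $|E\setminus F|=j$. By Lemma 6(2), the $j$ equations $h=1$ for $h\in E\setminus F$ cut $A$ down to one point, the characteristic vector of $E$. Hence $\dim A\le j$. So we output nothing if $\dim A>j$, and otherwise inspect the at most $2^j$ points of $A$.

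In the case of $\mathsf{ID}_1$, the variables not fixed by $KB$ split into independent components, each with two complementary solutions. A component offers a choice to a maximal set only if each of its solutions satisfies a hypothesis in it. There are at most $n/2$ such components. ∎

### 3.1 Arbitrary finite domains

In this subsection, hypotheses are arbitrary atoms $x=a$.

**Theorem 11.** *For a finite constraint language $S$ over a finite domain, the following are equivalent.*

1. *$S$ has few subpowers.*
2. *For some $c<2$, the maximal sets of every instance can be listed in time $O^*(c^n)$.*
3. *For some $c<2$, every instance has at most $c^n$ maximal sets.*

*If these conditions hold, then $\beta(\text{MV-ABD}(S))<2$. If they fail, then $\beta(\text{MV-ABD}(S))\ge2$ under SETH.*

The main work is the implication from (1) to (2), which takes three lemmas. Fix a $k$-parallelogram polymorphism $p$ of $S$ and put $d=|D|$. Write the hypothesis $h\in H$ as $x_h=a_h$, where the variables $x_h$ need not be distinct. Let
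$$R=\{(\theta(x_h))_{h\in H}:\theta\models KB\}\subseteq D^H .$$
Then $R$ is a subalgebra of $(D,p)^H$, and $E$ is consistent exactly if some tuple of $R$ agrees with $a=(a_h)_{h\in H}$ on $E$. By Proposition 3(2), we can test in polynomial time whether a partial tuple extends to a member of $R$.

For $X\subseteq H$, let $\eta_X$ be the congruence of $R$ that relates two tuples if they agree on $X$. We write $\eta_h$ for $\eta_{\{h\}}$.

The first lemma shows that large conflicts are visible in the congruence lattice. The claim in its proof is a case of Kearnes and Szendrei's theorem on critical relations [13]; we include the short argument.

**Lemma 12.** *Let $J$ be a conflict with $|J|\ge k$, and let $h\in J$. Suppose that $\sigma,\tau\in R$, that $\sigma_h=a_h$, and that $\tau$ agrees with $a$ on $J\setminus\{h\}$. Then $(\sigma,\tau)\notin\eta_h\vee\eta_{J\setminus\{h\}}$.*

*Proof.* Among the subalgebras of $(D,p)^J$ that contain the projection $R|_J$ and avoid $a|_J$, choose an inclusion-maximal one, $Q$. Write tuples as pairs $(u,v)$, where $u$ is the entry at $h$. In particular, write $a|_J=(a_h,\bar a)$.

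*Claim.* If $(u,v),(u,v'),(u',v)\in Q$, then $(u',v')\in Q$.

Suppose not. By the choice of $Q$, the tuple $a|_J$ lies in the subalgebra generated by $Q$ and $(u',v')$. So there are a term $t$ and tuples $q_1,\dots,q_r\in Q$ with
$$t((u',v'),q_1,\dots,q_r)=(a_h,\bar a).$$
The map $t(\cdot,q_1,\dots,q_r)$ preserves $Q$ and acts coordinatewise. Applying it to $(u,v')$, $(u,v)$ and $(u',v)$ gives tuples
$$(e,\bar a),\quad(e,w),\quad(a_h,w)\ \in Q$$
for some $e$ and $w$.

Choose distinct $h_1,\dots,h_k\in J$ with $h_1=h$. Since $J$ is a conflict, there are $b^1,\dots,b^k\in R|_J$ such that $b^i$ agrees with $a$ on $J\setminus\{h_i\}$. Now consider
$$p\big((e,\bar a),(e,w),(a_h,w);\ b^1,\dots,b^k\big)\in Q .$$
Its entry at $h$ is $a_h$ by (P1). Its other entries agree with $a$ by (P2), where we take $z=y$ at coordinates outside $\{h_1,\dots,h_k\}$. Hence $a|_J\in Q$, a contradiction. This proves the claim.

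Let $T=\{\rho\in R:(\rho_h,\bar a)\in Q\}$. This set contains $\tau$ but not $\sigma$, and it is a union of $\eta_h$-classes. Suppose that $\rho\in T$ and $\rho'\in R$ have the same restriction $v$ to $J\setminus\{h\}$. Then $(\rho_h,v)$, $(\rho_h,\bar a)$ and $(\rho'_h,v)$ lie in $Q$, so $\rho'\in T$ by the claim. Thus $T$ is also a union of $\eta_{J\setminus\{h\}}$-classes, and hence a union of classes of the join. ∎

Say that a consistent set $E$ *locally blocks* $h\in H\setminus E$ if $E\cup\{h\}$ contains a conflict of size less than $k$. Let $\mathcal F(H)$ be the family of maximal sets that locally block no hypothesis. Membership in $\mathcal F(H)$ is decidable in polynomial time.

**Lemma 13.** *Given $F\subseteq H$ and $j$, all $E\in\mathcal F(H)$ with $E\supseteq F$ and $|E\setminus F|=j$ can be listed in time $O^*(d^{dj})$.*

*Proof.* The algorithm maintains a set $G\subseteq H$ and a partial tuple $\pi\in D^G$. Initially $G=F$ and $\pi=a|_F$. It processes each $h\in H\setminus F$ in a fixed order.

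- If no $\sigma\in R$ extends $\pi$ and has $\sigma_h=a_h$, it skips $h$.
- Otherwise it adds $h$ to $G$ and branches over the $d$ possible values of $\pi_h$.

A path is abandoned if it would branch more than $dj$ times. At the end of a path, the algorithm outputs $\{h\in G:\pi_h=a_h\}$ if this set has the required properties. The running time is as claimed.

Let $E$ be one of the sets to be listed. By Lemma 6(2), some $\tau\in R$ agrees with $a$ exactly on $E$. Follow the path on which always $\pi=\tau|_G$. No member of $E\setminus F$ is skipped, because $\tau$ passes the test. So this path outputs $E$ unless it is abandoned. It branches $j$ times at members of $E$, and it remains to show that it branches at most $(d-1)j$ times elsewhere.

Consider the congruence $\eta_G\vee\eta_E$. It can only decrease as $G$ grows. Since $F\subseteq G$ and $F\subseteq E$, it always lies in the interval $[\eta_E,\eta_F]$.

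Suppose the path branches at some $h\notin E$, and let $G$ be the set just before this step. There is then a $\sigma\in R$ with $(\sigma,\tau)\in\eta_G$ and $\sigma_h=a_h$. As $E$ is maximal, $E\cup\{h\}$ contains a conflict $J$, and $h\in J$. As $E\in\mathcal F(H)$, we have $|J|\ge k$. Lemma 12 gives
$$(\sigma,\tau)\notin\eta_h\vee\eta_{J\setminus\{h\}}\ \supseteq\ \eta_{G\cup\{h\}}\vee\eta_E .$$
So this step decreases $\eta_G\vee\eta_E$ strictly. The number of such steps is therefore at most the length of $[\eta_E,\eta_F]$.

To bound this length, add the elements of $E\setminus F$ to $F$ one at a time. The congruence lattice of $R$ is modular, so for every $X\subseteq H$ and $e\in H$,
$$[\eta_{X\cup\{e\}},\eta_X]=[\eta_X\wedge\eta_e,\eta_X]\cong[\eta_e,\eta_X\vee\eta_e].$$
The last interval has length at most $d-1$, because $\eta_e$ has at most $d$ classes. Lengths add along a chain in a modular lattice. Hence $[\eta_E,\eta_F]$ has length at most $(d-1)j$. ∎

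It remains to handle sets that locally block some hypotheses. If they block only a few, we guess which ones. If they block many, we use the idea of the satisfiability coding lemma of Paturi, Pudlák and Zane [21].

**Lemma 14.** *There is a $c<2$, depending only on $d$ and $k$, such that all maximal sets can be listed in time $O^*(c^n)$.*

*Proof.* Let $\mathsf h$ be the binary entropy function. Fix a rational $\gamma\in(0,1/2)$ with
$$2^{\mathsf h(\gamma)}\,(2-d^{-d})<2 .$$
We run two procedures and keep those outputs that are maximal sets. For a maximal set $E$, let $X(E)$ be the set of hypotheses that it locally blocks.

*Sets with $|X(E)|\le\gamma n$.* Such a set belongs to $\mathcal F(H\setminus X(E))$. We therefore list $\mathcal F(H\setminus X)$ for every $X\subseteq H$ of size at most $\gamma n$. There are at most $2^{\mathsf h(\gamma)n}$ choices of $X$. By Lemma 13 and Proposition 1, each takes time $O^*((2-d^{-d})^{n+o(n)})$.

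*Sets with $|X(E)|>\gamma n$.* Put $\lambda=\gamma2^{-k}$. Construct a polynomial-size sample space of sets $U\subseteq H$ whose membership bits are uniform and $k$-wise independent [1]. For each such $U$ with $|U|\le(1-\lambda)n$ and each consistent $Y\subseteq U$, compute
$$Z=\{h\in H\setminus U: Y\cup\{h\}\text{ is inconsistent}\}.$$
If $|Z|\ge\lambda n$, output all sets $Y\cup Y'$ with $Y'\subseteq H\setminus(U\cup Z)$. The total time is $O^*(2^{(1-\lambda)n})$.

To see that $E$ is found, choose for each $h\in X(E)$ a conflict $J_h\subseteq E\cup\{h\}$ of size less than $k$. With probability at least $2^{-k}$, we have $h\notin U$ and $J_h\setminus\{h\}\subseteq U$. So for some $U$ this happens for at least $\lambda n$ hypotheses $h$. This $U$ has size at most $(1-\lambda)n$. For $Y=E\cap U$, the set $Z$ contains all these hypotheses and is disjoint from $E$. Hence $E$ is output. ∎

*Proof of Theorem 11.* Lemma 14 shows that (1) implies (2). Together with Proposition 3(2) and Lemma 6(3), it also gives $\beta(\text{MV-ABD}(S))<2$.

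Suppose (2) holds, and let $I$ be an instance with $n$ hypotheses and $L$ maximal sets. The union of $m$ disjoint copies of $I$ has $L^m$ maximal sets. Therefore $L^m\le c^{nm}(m|I|)^{O(1)}$, and letting $m$ grow gives $L\le c^n$. This is (3).

Finally, suppose (1) fails. Take $C$, $B$ and $N_\ell$ from Proposition 3(3), and fix $a\in B\setminus C$ and $e\in C$. For $\ell\ge2$, take $2\ell-1$ variables, impose $N_\ell$ on every $\ell$ of them, and use the hypotheses $x=a$. No $\ell$ hypotheses are consistent. Any smaller set is consistent, because all other variables can take the value $e$. So the maximal sets form the antichain $\mathcal A_\ell$ of all $(\ell-1)$-element subsets.

By Lemma 5(2), some instance over $S$ has at most $2\ell-1+|D|$ hypotheses and at least $\binom{2\ell-1}{\ell-1}$ maximal sets. As $\ell$ is arbitrary, (3) fails.

For the lower bound on the running time, take an instance of $\mathrm{SEL}(\mathcal A_\ell)$ and form $m$ disjoint copies of the above formula. For each $K\in\mathcal K$, add a variable $m_K$, the constraints $N_2(x,m_K)$ for $x\in K$, and the manifestation $m_K\in C$. The consistent sets are unchanged, since all $m_K$ can take the value $e$.

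If a consistent set $E$ meets $K$, it entails $m_K\in C$. If it misses $K$, assign $a$ to $m_K$ and to the variables of $E$, and assign $e$ to all other variables. This model violates $m_K\in C$. So an explanation exists exactly if the instance of $\mathrm{SEL}(\mathcal A_\ell)$ is positive. Under SETH, Lemmas 5(2) and 7 now give
$$\beta(\text{MV-ABD}(S))\ge\binom{2\ell-1}{\ell-1}^{1/(2\ell-1)},$$
and the right-hand side tends to $2$. ∎

### 3.2 Positive abduction in Schaefer's framework

We return to Boolean languages and positive hypotheses. This restriction makes further languages easy, for example the dual Horn ones. If $S$ is not Schaefer, the three problems of [17] are coNP-hard for a constant number of hypotheses [17, Lem. 15], and hence so is $\mathrm{ABD}^\vee(S)$. Under SETH we then have $\beta=\infty$.

**Theorem 15.** *Assume SETH, and let $S$ be a finite Schaefer language. Then $\beta(\mathrm{ABD}^\vee(S))$ equals*

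1. *$1$, if $S$ is 1-valid or dual Horn;*
2. *$\sqrt2$, if $\langle S\rangle\in\{\mathsf{ID},\mathsf{ID}_1\}$;*
3. *$3/2$, if $\langle S\rangle\in\{\mathsf{IL}_0,\mathsf{IL}_2,\mathsf{IL}_3\}$;*
4. *$3^{1/3}$, if $\langle S\rangle=\mathsf{ID}_2$;*
5. *$\mu_k$, if $\mathsf{IS}_1^k\subseteq\langle S\rangle\subseteq\mathsf{IS}_{10}^k$ with $k\ge2$;*
6. *$2$, if $\langle S\rangle\in\{\mathsf{IE}_0,\mathsf{IE}_2\}$.*

*If $\mathsf{IM}\subseteq\langle S\rangle$, then $\beta(\mathrm{ABD}(S))$ has the same value. In case 3 it is at most $3/2$. In all remaining cases it is $1$. The upper bounds do not need SETH.*

*Proof.* By Post's lattice, the six cases cover all finite Schaefer languages. For each upper bound it suffices to list the maximal sets, by Lemma 6(3). For each lower bound it suffices, by Lemmas 5(1) and 8, to find formulas over $\langle S\rangle$ for which $L^{1/b}$ approaches the stated value.

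**1.** If $S$ is 1-valid, then $H$ is consistent. If $S$ is dual Horn, its models are closed under disjunction, so a union of consistent sets is consistent. In both cases there is one maximal set, and it is computable in polynomial time.

**2.** The upper bound is Lemma 10. The formula $x\ne y$ has two maximal sets on two hypotheses.

**3.** The upper bound is Lemma 10. Random linear systems give the lower bound (Lemma 17 in the appendix).

**4.+5.** The upper bounds are Lemma 9. Given a hypergraph of rank at most $k$, with $k=2$ in case 4, turn each vertex into a hypothesis and each edge into a negative clause. These clauses belong to $\langle S\rangle$, and the maximal sets are the maximal independent sets.

**6.** Exhaustive search gives the upper bound. All negative clauses belong to $\langle S\rangle$, so the lower bound $\mu_k$ holds for every $k$, and $\mu_k\to2$.

Since $\mathrm{ABD}(S)$ is a special case of $\mathrm{ABD}^\vee(S)$, it inherits all upper bounds. If $\mathsf{IM}\subseteq\langle S\rangle$, it inherits the lower bounds by Lemma 8. Outside cases 1 and 3, the co-clones not containing $\mathsf{IM}$ lie in $\mathsf{ID}_1$ or $\mathsf{IS}_{12}$. There $\mathrm{ABD}(S)$ is in P [20]. ∎

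### 3.3 Explanations of limited size

With a size bound, it is no longer enough to test maximal sets. For Krom formulas this raises the base from $3^{1/3}$ to $2$.

**Theorem 16.** *Let $S$ be a finite Schaefer language with $\mathsf{IL}\not\subseteq\langle S\rangle$.*

1. *If $\mathsf{IM}\subseteq\langle S\rangle$, then $\beta(\mathrm{ABD}_\le(S))=\beta(\mathrm{ABD}_=(S))=2$ under SETH.*
2. *If $\langle S\rangle\in\{\mathsf{IS}_1^k,\mathsf{IS}_{12}^k\}$, then $\mathrm{ABD}_\le(S)$ is in* P *and $\beta(\mathrm{ABD}_=(S))\le\mu_k$.*
3. *Otherwise both problems are in* P.

*Proof.* **1.** Exhaustive search gives the upper bound. For the lower bound, encode Hitting Set in the usual way. Each element is a hypothesis, and each set $K$ gives a manifestation $m_K$ with constraints $h\to m_K$ for $h\in K$. The explanations are the hitting sets. No two variables are forced to be equal, so Lemma 5(1) preserves them. For $s\le n$, a hitting set of size at most $s$ exists exactly if one of size $s$ does. Under SETH, Hitting Set on $n$ elements has no $O^*(c^n)$ algorithm with $c<2$ [6].

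**2.** The first claim is [17, Lem. 19]. Within a consistent set, supersets of explanations are explanations. So an explanation of size $s$ exists if and only if some maximal set $E$ with $|E|\ge s$ contains an explanation of size at most $s$. List the maximal sets by Lemma 9, and for each solve $\mathrm{ABD}_\le(S)$ with hypothesis set $E$.

**3.** The remaining co-clones lie in $\mathsf{IS}_{02}$ or $\mathsf{ID}_1$, and [17, Lems. 18 and 21] apply. ∎

## 4 Conclusion

Under SETH, the fixed-parameter tractable cases of abduction have infinitely many different optimal exponential bases in the number of hypotheses. For finite Schaefer languages that express implication, the base of ABD is exactly the growth rate of the number of maximal consistent sets. Over arbitrary finite domains, that growth rate is below $2$ precisely for languages with few subpowers, and this statement needs no complexity assumption.

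Some entries of Table 1 remain upper bounds. We do not know whether $3/2$ is optimal for affine abduction when manifestations are single variables. Nor do we know whether the size-limited problems admit a base below $2$ for the five affine co-clones containing $\mathsf{IL}$. For essentially negative languages, $\mathrm{ABD}_=$ contains the maximum independent set problem, whose optimal base is itself open.

## References

1. N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.
2. K. A. Baker, A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143, 1975.
3. C. Berge. *Hypergraphs*. North-Holland, 1989.
4. J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Varieties with few subalgebras of powers. *Trans. AMS* 362, 2010.
5. H. Chen, M. Valeriote. Learnability of solutions to conjunctive queries. *JMLR* 20, 2019.
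6. M. Cygan et al. On problems as hard as CNF-SAT. *ACM Trans. Algorithms* 12, 2016.
7. T. Eiter, G. Gottlob. The complexity of logic-based abduction. *J. ACM* 42, 1995.
8. M. R. Fellows, A. Pfandler, F. A. Rosamond, S. Rümmele. The parameterized complexity of abduction. *AAAI*, 2012.
9. F. V. Fomin, S. Gaspers, D. Lokshtanov, S. Saurabh. Exact algorithms via monotone local search. *J. ACM* 66, 2019.
10. D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.* 27, 1968.
11. P. Idziak, P. Marković, R. McKenzie, M. Valeriote, R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM J. Comput.* 39, 2010.
12. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *JCSS* 62, 2001.
13. K. A. Kearnes, Á. Szendrei. Clones of algebras with parallelogram terms. *Int. J. Algebra Comput.* 22, 2012.
14. V. Lagerkvist, M. Maizia, J. Schmidt. A fine-grained complexity view on propositional abduction – algorithms and lower bounds. arXiv:2505.10201, 2025.
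15. D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Trans. Algorithms* 14, 2018.
16. Z. Lonc, M. Truszczyński. On the number of minimal transversals in 3-uniform hypergraphs. *Discrete Math.* 308, 2008.
17. Y. Mahmood, A. Meier, J. Schmidt. Parameterised complexity of abduction in Schaefer's framework. arXiv:1906.00703, 2019.
18. P. Marković, M. Maróti, R. McKenzie. Finitely related clones and algebras with cube terms. *Order* 29, 2012.
19. J. W. Moon, L. Moser. On cliques in graphs. *Israel J. Math.* 3, 1965.
20. G. Nordh, B. Zanuttini. What makes propositional abduction tractable. *Artif. Intell.* 172, 2008.
21. R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. *Chicago J. Theor. Comput. Sci.*, 1999.
22. T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
23. *Beating exhaustive search for degree-bounded abductive reasoning.* arXiv:2612.16815, 2026.

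## A Omitted proof details

### A.1 Independence of the Chosen Relations

*Proof of Lemma 5.* (1) Replace each constraint by its definition over $S$ and equality, using fresh variables for the quantified ones. The new models restrict to exactly the old models, so consistent sets and explanations are unchanged.

Now remove each equality by identifying its two variables throughout the instance. Two original variables are identified only if $KB$ forces them to be equal. Hypotheses that become identical were therefore equivalent under $KB$, and every maximal set contained all of them or none. This preserves the number of maximal sets and the existence of an explanation. If no original variables are identified, the explanations are unchanged.

(2) By (1), we may assume $S'=S^c$. Introduce a fresh variable $z_e$ for each $e\in D$, and replace every singleton constraint $y=e$ by the equality $y=z_e$. Add the hypotheses $Z=\{z_e=e:e\in D\}$ and the manifestations $z_e\in\{e\}$.

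Together with $Z$, the new knowledge base has exactly the old models, extended to the new variables. Hence $E\mapsto E\cup Z$ sends maximal sets to maximal sets and explanations to explanations. Conversely, any new explanation $E'$ entails $Z$. So $E'\cup Z$ is also an explanation, and $E'\setminus Z$ explains the old instance. Finally, apply (1) to remove the equalities. ∎

### A.2 Affine formulas with many maximal sets

**Lemma 17.** *For every $w\ge1$ there is a formula over $\mathsf{IL}_0$ with $3w$ positive hypotheses and at least*
$$\frac{(3/2)^{3w}}{4(3w+1)}$$
*maximal sets. The same holds over $\mathsf{IL}_3$ with $3w+1$ hypotheses.*

*Proof.* Choose $v_1,\dots,v_{3w}\in\mathbb F_2^{2w}$ independently and uniformly. The formula has auxiliary variables $y=(y_1,\dots,y_{2w})$, hypotheses $h_1,\dots,h_{3w}$, and the homogeneous equations $h_i=v_i\cdot y$.

Fix a set $X$ of $2w$ hypotheses. Their vectors form a basis with probability $\prod_{i=1}^{2w}(1-2^{-i})>1/4$. In that event, making $X$ true determines a unique $y$, and this $y$ is nonzero. The other $w$ hypotheses are then all false with probability $2^{-w}$, in which case $X$ is maximal. Since $\binom{3w}{w}\ge(27/4)^w/(3w+1)$, the expected number of maximal sets is at least
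$$\frac14\binom{3w}{w}2^{-w}\ \ge\ \frac{(27/8)^w}{4(3w+1)} .$$
Some choice of the vectors attains this bound.

For $\mathsf{IL}_3$, add a hypothesis $t$ and replace each equation $\ell=0$ with an odd number of variables by $\ell\oplus t=1$. All equations now have an even number of variables. Setting $t=1$ recovers the original system, so adding $t$ to any old maximal set gives a new one. ∎
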